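\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dom}{\mathrm{dom}}
\begin{document}

\title{\Large Tight Bounds for Adaptive Regularized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well a policy can maximize expected revenue minus expected cost under a cardinality constraint, when the revenue $g$ is non-negative and adaptive submodular and the cost $c$ is non-negative and modular. Let $\pi^o$ be an optimal policy. Tang and Yuan guarantee a profit of $\frac1\eu g_{avg}(\pi^o)-c_{avg}(\pi^o)$. Using polynomially many value oracle queries, we guarantee a $1-\epsilon$ fraction of
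\[\max_{0\le\beta\le1}\big\{\beta\eu^{-\beta}g_{avg}(\pi^o)-\beta c_{avg}(\pi^o)\big\}.\]
We then prove that this bound is optimal at every ratio of cost to revenue, even if there is no cardinality constraint, the prior is fully known, and computation is unlimited. In particular, $1/\eu$ is the exact approximation threshold of non-monotone adaptive submodular maximization in the value oracle model. The non-adaptive problem, in contrast, admits a ratio above $0.464$ with a cardinality constraint and $1/2$ without one.
\end{abstract}

\section{Introduction}
Adaptive submodularity \cite{GK} describes diminishing returns in problems where every decision produces feedback, such as active learning and viral marketing. Items have random states, and a policy learns the state of an item by selecting it. Tang and Yuan \cite{TY} charge a cost for each selection and ask for a policy that selects at most $k$ items and maximizes the profit $g_{avg}(\pi)-c_{avg}(\pi)$. In their most general setting, where $g$ need not be monotone, they obtain the profit
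\begin{equation}\label{eq:old}
\tfrac1\eu\, g_{avg}(\pi^o)-c_{avg}(\pi^o).
\end{equation}

This leaves two questions. First, (\ref{eq:old}) says nothing once $\pi^o$ spends a $1/\eu$ fraction of its revenue. Second, the constant $1/\eu$ goes back to \cite{GKK,Tang}, and it has long been surpassed in the non-adaptive setting. To our knowledge, it was open whether adaptive policies can surpass it, even with zero costs.

We make two contributions, which settle both questions. We first give a policy whose profit is at least a $1-\epsilon$ fraction of
\begin{equation}\label{eq:new}
\max_{0\le\beta\le1}\big\{\beta\eu^{-\beta}g_{avg}(\pi^o)-\beta c_{avg}(\pi^o)\big\}
\end{equation}
(Theorem \ref{thm:best}). This maximum exceeds (\ref{eq:old}) whenever $c_{avg}(\pi^o)>0$, and it is positive whenever the optimal profit is positive. At the point where (\ref{eq:old}) vanishes, it is more than $0.12\,g_{avg}(\pi^o)$. For a single value of $\beta$, an expected $O(n\epsilon^{-2})$ queries suffice.

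Our second and principal result is that (\ref{eq:new}) cannot be improved with $2^{n^{1/21}}$ queries, whatever the ratio of cost to revenue (Theorem \ref{thm:hard}). Thus the recent advances beyond $1/\eu$ for non-adaptive problems do not extend to general adaptive submodular functions.

\section{Related Work}
For a non-negative submodular set function, the optimal unconstrained ratio is $1/2$ \cite{FMV,BFNS15}. Under a cardinality constraint, random greedy achieves $1/\eu$, and \cite{BFNS14} already improve on this. Recently, \cite{AD} obtain $2\sqrt3-3-\epsilon$, \cite{FK} rule out ratios above $8/17$, and \cite{CGLSZ} characterize the threshold for matroids.

Sums of a monotone submodular and a modular function are studied in \cite{SVW}, and distorted objectives are developed in \cite{Feldman,HFWK}. For non-monotone set functions, \cite{LYG} prove the counterpart of (\ref{eq:old}). The curve $(\beta\eu^{-\beta},\beta)$ appears in \cite{BF} for the unconstrained non-adaptive problem, where it is not optimal \cite{Qi}.

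In the adaptive setting, \cite{GKK} prove the ratio $1/\eu$ assuming also pointwise submodularity, \cite{Tang} removes this assumption, and \cite{TY} add costs. Our policy modifies that of \cite{TY} to follow the curve of \cite{BF}, and it samples as in \cite{BFS,Tang}. The new ideas are in the lower bound. It borrows the hidden-set construction of \cite{NW}, the flattening and quadratic correction of \cite{FMV,Vondrak}, and additive secret sharing \cite{ISN}. By the results above, no instance with deterministic states can give hardness $1/\eu$. Our instance instead hides a way of reading the feedback.

\section{Preliminaries}
We write $t^+=\max\{t,0\}$, and we use $\eu$ for Euler's number and $e$ for an item.

\subsection{Items and States}
Let $E$ be a set of $n$ items and $O$ a finite set of states. A \emph{realization} $\phi:E\to O$ is drawn from a known prior $p$, and $\Phi$ denotes the random realization. States may be correlated. A \emph{partial realization} $\psi$ is the restriction of a realization to a set $\dom(\psi)$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ does. We only consider realizations and partial realizations of positive probability.

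\subsection{Revenue and Cost}
Selecting $S$ under $\phi$ earns $g(S,\phi)\ge0$ and costs $c(S)=\sum_{e\in S}c_e$, where $c_e\ge0$. Put
\[g(\psi)=\Ex[g(\dom(\psi),\Phi)\mid\Phi\sim\psi],\qquad
g(e\mid\psi)=\Ex[g(\dom(\psi)\cup\{e\},\Phi)\mid\Phi\sim\psi]-g(\psi).\]
\begin{definition}[Adaptive Submodularity \cite{GK}]
The function $g$ is adaptive submodular if $g(e\mid\psi)\ge g(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

\subsection{Problem Formulation}
A policy selects items one at a time, using its observations and its own random bits. Its expected revenue and cost are $g_{avg}(\pi)$ and $c_{avg}(\pi)$, and its \emph{profit} is their difference. Let $\Omega$ be the set of policies that select at most $k$ items, and let $\pi^o\in\Omega$ maximize the profit. The policy $\pi@\pi'$ executes $\pi$ and then executes $\pi'$ from scratch on the same realization. If $\pi$ selects $e_t$ after observing $\psi_t$, the tower property gives
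\begin{equation}\label{eq:sum}
g_{avg}(\pi)=g(\emptyset)+\Ex\sum\nolimits_t g(e_t\mid\psi_t).
\end{equation}

As in \cite{TY}, we count value oracle queries. A query returns the exact value of $g(e\mid\psi)$, $g(\psi)$ or $g(S,\phi)$. Its arguments need not be feasible or related to the actual observations. Computing with $p$, and in particular sampling from it, is free.

\section{Upper Bound: Damped Random Distorted Greedy Policy}
\subsection{Design of $\pi^\beta$}
Fix $\beta\in[0,1]$ and an integer $1\le t\le k$, and put $q=\beta/k$ and $\delta=\sqrt{1/t-1/k}$. We use the distorted objective and the score
\[G_i(\psi)=(1-q)^{k-i}g(\psi)-c(\dom(\psi)),\qquad H_i(\psi,e)=(1-q)^{k-i-1}g(e\mid\psi)-c_e.\]
Algorithm \ref{alg} describes $\pi^\beta$, with ties broken in a fixed order. It makes at most $nt$ queries in expectation. The choice $t=k$ gives $\delta=0$, and $t=\min\{k,\lceil\epsilon^{-2}\rceil\}$ gives $\delta\le\epsilon$.

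\begin{algorithm}[ht]
\caption{Damped Random Distorted Greedy Policy $\pi^\beta$}\label{alg}
\begin{algorithmic}[1]
\STATE $\psi_0\leftarrow\emptyset$
\FOR{$i=0,\dots,k-1$}
\STATE $\psi_{i+1}\leftarrow\psi_i$; with probability $1-\beta$, skip the rest of this iteration
\STATE put each unselected item into $R_i$ independently with probability $t/k$
\STATE sort $R_i$ by decreasing $H_i(\psi_i,\cdot)$ and draw a position uniformly from $\{1,\dots,t\}$
\IF{this position holds an item of positive score}
\STATE select the item and add its state to $\psi_{i+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
The analysis rests on three lemmas. Fix any $\pi^*\in\Omega$, and let $\pi_i$ consist of the first $i$ iterations of $\pi^\beta$. An iteration that selects nothing has score $0$.

\begin{lemma}\label{lem:sample}
Given the history, iteration $i$ selects each item with probability at most $q$. Its expected score is at least $(1-\delta)q$ times the sum of the $k$ largest values of $H_i(\psi_i,\cdot)^+$.
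\end{lemma}
\emph{Proof:} The $j$-th best unselected item, if its score is positive, is selected with probability $qp_j$, where $p_j=\Pr[\mathrm{Bin}(j-1,t/k)<t]$. The $p_j$ are non-increasing, and
\[\frac tk\sum_{j\le k}p_j=\Ex\min\{\mathrm{Bin}(k,t/k),t\}\ge t-\sqrt{t(1-t/k)}=t(1-\delta).\]
Chebyshev's sum inequality completes the proof. $\Box$

\begin{lemma}\label{lem:harm}
$g_{avg}(\pi_i@\pi^*)\ge(1-q)^ig_{avg}(\pi^*)$.
\end{lemma}
\emph{Proof:} This extends the case $q=1/k$ in \cite{Tang}. Condition on the runs of $\pi_i$ and $\pi^*$, and let $\psi$ be the union of their observations. Let $B=\{e:g(e\mid\psi)<0\}$. Adding all of $B$ leaves a non-negative revenue, so adaptive submodularity gives $g(\psi)+\sum_{e\in B}g(e\mid\psi)\ge0$. By Lemma \ref{lem:sample}, iteration $i$ changes the revenue of the union by at least $q\sum_{e\in B}g(e\mid\psi)\ge-qg(\psi)$ in expectation. The claim follows by induction. $\Box$

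\begin{lemma}\label{lem:step}
$\Ex[G_{i+1}(\psi_{i+1})-G_i(\psi_i)]\ge(1-\delta)q\,[(1-q)^{k-1}g_{avg}(\pi^*)-c_{avg}(\pi^*)]$.
\end{lemma}
\emph{Proof:} Put $w=(1-q)^{k-i-1}$. The left side is the expected score plus $qw\,g_{avg}(\pi_i)$. For $e\notin\dom(\psi_i)$, let $x_e$ be the probability that $\pi^*$ selects $e$, given $\psi_i$. Since $x_e\le1$ and $\sum x_e\le k$, the sum in Lemma \ref{lem:sample} is at least $\sum x_eH_i(\psi_i,e)$. Adaptive submodularity and $c\ge0$ give
\[\Ex\sum\nolimits_e x_eH_i(\psi_i,e)\ge w\,[g_{avg}(\pi_i@\pi^*)-g_{avg}(\pi_i)]-c_{avg}(\pi^*).\]
Now apply Lemma \ref{lem:harm} and $g_{avg}(\pi_i)\ge0$. $\Box$

\medskip
We can now state the guarantees.
\begin{theorem}\label{thm:beta}
$g_{avg}(\pi^\beta)-c_{avg}(\pi^\beta)\ge(1-\delta)[\beta\eu^{-\beta}g_{avg}(\pi^*)-\beta c_{avg}(\pi^*)]$.
\end{theorem}
\emph{Proof:} Sum Lemma \ref{lem:step} over $i$. We have $G_0\ge0$, and $\Ex G_k$ is the profit. Moreover $(1-q)^{k-1}\ge\eu^{-\beta}$. This is clear for $k=1$, and otherwise $(k-1)\ln(1-q)\ge-\beta\frac{k-1}{k-\beta}\ge-\beta$. $\Box$

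\begin{theorem}\label{thm:best}
For every $\epsilon\in(0,1)$, there is a policy in $\Omega$ that makes $\mathrm{poly}(n,1/\epsilon)$ queries and has profit at least
$(1-\epsilon)\max_{0\le\beta\le1}\{\beta\eu^{-\beta}g_{avg}(\pi^*)-\beta c_{avg}(\pi^*)\}$ for every $\pi^*\in\Omega$.
\end{theorem}
\emph{Proof:} Let $\Delta=\max_e(g(e\mid\emptyset)-c_e)^+$. Our candidates are the best set of at most one item, whose profit is $g(\emptyset)+\Delta$, and the policies $\pi^\beta$ with $t=k$ and $\beta\in\{1,1-\epsilon,(1-\epsilon)^2,\dots\}$, $\beta\ge(1-\epsilon)/k$. Let $\beta^*$ attain the maximum. If $\beta^*\ge1/k$, a candidate with $(1-\epsilon)\beta^*\le\beta\le\beta^*$ earns a $1-\epsilon$ fraction of the maximum. Otherwise the maximum is at most $(g(\emptyset)+k\Delta)/k$, which the first candidate earns.

Let $L$ be the number of candidates. Simulate each on $\lceil Lk^2/\epsilon^2\rceil$ independent samples from $p$, recording $\sum_t(g(e_t\mid\psi_t)-c_{e_t})\in[0,k\Delta]$, and execute the one with the best average. By (\ref{eq:sum}), each average is an unbiased estimate of the profit minus $g(\emptyset)$. Its variance is at most $\epsilon^2\Delta^2/(4L)$, so the largest absolute error has mean at most $\epsilon\Delta/2$. We therefore lose at most $\epsilon\Delta$, which is at most an $\epsilon$ fraction of the best candidate's profit. Finally, replace $\epsilon$ by $\epsilon/2$. $\Box$

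\section{Lower Bound: A Hidden Guide}
We first outline the construction. Most items are free. Each free item carries a prize of mean $1$, which is forfeited if the item is selected. The revenue is the value of the remaining prizes minus a debt. A small random fraction of the free items are \emph{marked}, and selecting marked items lowers the marginal revenue of the others. A policy that cannot avoid them sees marginals close to $(\beta+\ln w)^+$ when a fraction $w$ of the free items remains. Selecting two secret sets, however, unlocks a list that names unmarked items one at a time. Along this list the marginals stay close to $\beta$.

\subsection{Design of the Instance}
\paragraph{Parameters.} Fix $\beta\in(0,1]$ and put
\[a=\eu^{-\beta},\qquad\kappa=(1-\beta)/a\in[0,1),\qquad r=(1-\beta)a.\]
Fix a small $\gamma\le(1-a)/3$ with $1/\gamma$ an integer. For a large multiple $\ell$ of $1/\gamma$, put
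\[N=\ell^{20},\qquad m=\gamma N,\qquad\eta=\ell^{-5}=N^{-1/4}.\]
Constants in $O(\cdot)$ may depend on $\beta$ and $\gamma$, and those in $O_\beta(\cdot)$ only on $\beta$. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/\ell$.

The ground set is $E=X\cup Y$, and $k=n$. The $N$ items of $X$ cost nothing, and the $\ell^2$ items of $Y$ cost $rN/\ell$ each. A \emph{key} is a pair $I=(Z,K)$ with $Z\subseteq X$, $|Z|=m$, $K\subseteq Y$ and $|K|=\ell$.

\paragraph{Auxiliary functions.} For $T\subseteq Y$ and $t=(|T\cap K|-\gamma\ell)^+$, let
\[\zeta(T)=(1-1/\ell)^{|T|-t}(1-t/\ell),\qquad v(T)=\min\Big\{1,\frac{1-\zeta(T)}{1-\gamma}\Big\}.\]
Adding an item outside $K$ lowers $\zeta$ by $\zeta(T)/\ell$, and adding an item of $K$ lowers it by $(1-1/\ell)^{|T|-t}/\ell$. Both amounts are non-increasing in $T$, so $v$ is monotone and submodular. Also $v(\emptyset)=0$ and $v(K)=1$. Let $v_0$ be given by the same formula with $t=0$.

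Let $\theta(t)=140\int_0^ty^3(1-y)^3dy$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is non-decreasing and $C^3$. Define
\begin{gather*}
b(t)=\theta\Big(\frac{t-a}\gamma\Big),\qquad\mu(t)=\int_0^t\frac{b(y)}y\,dy,\qquad\Lambda(t)=t\mu(t),\qquad J(t)=\int_0^t(1-b(y))\,dy,\\
\mu_j=\sum_{t=1}^j\frac{b(t/m)}t,\qquad\rho(s)=\int_{-\infty}^s\theta(y/\eta-2)\,dy,\qquad\chi(t)=\theta(2-2|t|/\eta).
\end{gather*}
We use the following properties.
\begin{itemize}
\item $\Lambda'=\mu+b$ is non-decreasing, $\mu(t)\le b(t)(\ln(t/a))^+$, and $\min\{t,a\}\le J(t)\le a+\gamma$.
\item $\mu_j=\mu(j/m)+O(1/N)$ for $j\le N$.
\item $\rho$ is convex, $0\le\rho'\le1$, $\rho(s)=0$ for $s\le2\eta$, and $\rho(s)\ge s-3\eta$.
\item $\chi(t)=1$ for $|t|\le\eta/2$, and $\chi(t)=0$ for $|t|\ge\eta$.
\end{itemize}
For $0\le t\le2$ we have $\mu(t)\le\Lambda'(t)\le3b(t)$ and $\mu(t+\eta)-\mu(t)\ge\eta b(t)/3$. Hence
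\begin{equation}\label{eq:grow}
\mu(t+\eta)\ge(1+\eta/9)\mu(t),\qquad\Lambda'(t+\eta)\ge(1+\eta/9)\Lambda'(t).
\end{equation}
Comparing the sum with the integral gives $\mu_j\le(1+\frac1{am})\mu(\frac{j+1}m)$. By (\ref{eq:grow}),
\begin{equation}\label{eq:muj}
\mu_j\le\mu(j/m+2\eta)\qquad\text{for }j/m\le3/2.
\end{equation}

\paragraph{Worlds.} A random \emph{world} consists of the following data, together with the tickets introduced below.
\begin{itemize}
\item Each item of $X$ is marked independently with probability $\gamma$. Let $M$ be the number of marks.
\item The \emph{list} is a uniformly random ordering of the unmarked items of $X$.
\item Given the marks and the list, a \emph{coin} shows heads with probability $\chi(M/m-1)$.
\item An independent \emph{threshold} $\tau\in\{1,\dots,m,\infty\}$ satisfies $\Pr[\tau\le z]=F(z):=(1-\gamma)\theta(4z/m-3)$ for $z\le m$.
\end{itemize}
Given a key, a world and $S\subseteq E$, let $i$ and $j$ count the marked items inside and outside $S$. Put
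\begin{gather*}
u=|X\setminus S|,\qquad z=|S\cap Z|,\qquad d=1-v(S\cap Y),\\
w=u/N,\qquad s=1-w-i/m,\qquad x=w+\rho(s).
\end{gather*}
Thus $s$ measures the shortage of marks in $S$. A \emph{step} replaces $(u,i)$ by $(u-1,i)$ or $(u-1,i+1)$. It lowers $x$ by an amount in $[0,1/m]$. In particular $0\le x\le1$.

The \emph{phase} of $S$ is \emph{locked} unless $d=0$ and $z\ge\tau$. An unlocked set is \emph{guided} if the coin shows heads, and \emph{idle} otherwise. The \emph{leader} of a guided set $S$ is the first item of the list outside $S$, if there is one. Note that
\begin{equation}\label{eq:j}
M/m-1=j/m-w-s,\qquad\text{so every guided set has }j/m\le x+4\eta.
\end{equation}
The \emph{hidden mass} $h_e$ of $e\in X\setminus S$ and the \emph{debt} $D$ are as follows.
\[
\begin{array}{l|l|l}
\text{phase}&h_e&D\\\hline
\text{locked}&h_L=1-(1-\kappa d)(1-b(x+4\eta))&D_L=N[\Lambda(x+8\eta)+\kappa dJ(x+4\eta)-\rho(s)]\\
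\text{idle}&b(x)&D_I=N[\Lambda(x)-\rho(s)]\\
\text{guided}&0\text{ for the leader, else }b(j/m)&D_G=u\mu_j
\end{array}
\]
Put $h_e=0$ for $e\in S$. By (\ref{eq:j}) and the monotonicity of $x$, $d$ and $j$, each $h_e$ is non-increasing in $S$.

Let $0=h^0<\dots<h^L=1$ be the possible values of hidden masses. They are determined by the phase and by $u,i,j,|S\cap Y|,|S\cap K|$, so $L$ is polynomial in $\ell$. For each $e\in X$ and $1\le t\le L$, the world contains an independent \emph{ticket}. It pays $2^\ell(h^t-h^{t-1})$ with probability $2^{-\ell}$, and nothing otherwise. The ticket is \emph{visible} if $h^t>h_e$. Let $P_e$ be the total payment of the visible tickets of $e$. Then $P_e$ is non-decreasing in $S$, and the remaining tickets of $e$ have total mean $h_e$.

\paragraph{Views and revenue.} The \emph{view} of $S$ records the marks in $S$, the phase, and the outcomes of the visible tickets. If $S$ is unlocked, it also records $\tau$. If $S$ is guided, it further records $M$ and the list up to and including the leader (the whole list if there is no leader). The view of $S$ determines the views of all its subsets, and the view of $\emptyset$ is constant.

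Let $\omega(S)=|S\cap X|/N+|S\cap Y|/\ell^2\le2$. The view of $S$ determines
\begin{equation}\label{eq:g}
\tilde g(S)=\sum_{e\in X\setminus S}(P_e+h_e)-D+Q(S),\qquad\text{where }Q(S)=\gamma N(6-\omega(S)^2).
\end{equation}

\paragraph{The prior.} All the probabilities above are rational and independent of the key. We may therefore regard a world as a uniform element of a finite set $\mathcal W$. For every key $I$, draw an independent uniform permutation $\Pi_I$ of $\mathcal W$. A \emph{secret} is a pair $(I,\sigma)$ with $\sigma\in\mathcal W$.

For each non-empty $T\subseteq E$, let $V_T$ be the table that lists, for every secret $(I,\sigma)$, the view of $T$ under the key $I$ in the world $\Pi_I(\sigma)$. Encode $V_T$ as a bit string of fixed length. Split it into $|T|$ shares, one for each item of $T$, which are uniform subject to their XOR being $V_T$. Do so independently for all $T$. The state of an item is the collection of its shares.

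This defines a prior $p$ that does not depend on any secret. Each secret $(I,\sigma)$ defines a revenue function: $g(\emptyset,\phi)=0$, and for $S\ne\emptyset$, $g(S,\phi)$ is (\ref{eq:g}) evaluated on entry $(I,\sigma)$ of $V_S$.

\subsection{Analysis of the Instance}
Five lemmas show that every such $g$ is non-negative and adaptive submodular. The first lets us compute with views in place of states.

\begin{lemma}\label{lem:prior}
Let $\psi$ have domain $S$.
(a) For a fixed secret, given $\Phi\sim\psi$, the world $\Pi_I(\sigma)$ is uniform among the worlds that produce the observed view of $S$.
(b) For fixed $\psi$ and a uniform secret, the key and the view of $S$ are distributed as for a uniform key and an independent uniform world.
\end{lemma}
\emph{Proof:} The states of $S$ determine $V_T$ for $T\subseteq S$, and these tables are functions of $V_S$. For $T\not\subseteq S$, the shares held by $S$ are independent uniform strings. Thus conditioning the permutations on $\psi$ amounts to conditioning them on $V_S$. Composing $\Pi_I$ with a permutation of $\mathcal W$ that preserves the view of $S$ changes neither $V_S$ nor the law of $\Pi_I$. This proves (a). For (b), fix any permutations consistent with $\psi$. For each $I$, the world $\Pi_I(\sigma)$ is uniform when $\sigma$ is uniform. $\Box$

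\medskip
Let $\xi$ be a Bernoulli variable with mean $\gamma$. For $u\ge1$, define
\begin{align*}
A_L(u,i,d)&=D_L(u,i,d)-\Ex D_L(u-1,i+\xi,d)-h_L,\\
A_I(u,i)&=D_I(u,i)-\Ex D_I(u-1,i+\xi)-b(x).
\end{align*}

\begin{lemma}\label{lem:drift}
(a) $A_L=\mu(x)+O(\eta)$, and a step increases $A_L$ and $A_I$ by at most $O(\eta/N)$.
(b) $A_L(u,i,0)\ge A_I(u,i)$, and $A_L(u,i,0)\ge\mu_j$ whenever $j/m\le x+4\eta$.
\end{lemma}
\emph{Proof:} The random step moves $(w,s)$ to $(w-1/N,s')$, where $\Ex s'=s$ and $|s'-s|\le1/m$. As functions of $(w,s)$, both $D_L/N$ and $D_I/N$ have second derivatives $O(1/\eta)$ and third derivatives $O(1/\eta^2)$. By Taylor's formula with integral remainder, the expected drop of $D$ is $\partial_w(D/N)+\mathcal R$, where $\mathcal R=O(1/(\eta N))$ and $\nabla\mathcal R=O(1/(\eta^2N))=O(\eta^2)$. Since $J'=1-b$,
\[A_L=\mu(x+8\eta)+[b(x+8\eta)-b(x+4\eta)]+\mathcal R_L,\qquad A_I=\mu(x)+\mathcal R_I.\]
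A step does not increase the $\mu$ terms, and the bracket is $O(\eta)$ with derivative $O(\eta)$. This proves (a).

For (b), put $\nu=N\Ex[\rho(s')-\rho(s)]$. Convexity and $\rho''=O(1/\eta)$ give $0\le\nu=O(\eta^3)$. The expected drop of $x$ is $(1-\nu)/N$, and the drop always lies in $[0,\eta]$. By the convexity of $\Lambda$ and (\ref{eq:grow}),
\begin{align*}
A_L(u,i,0)&\ge(1-\nu)\Lambda'(x+7\eta)+\nu-b(x+4\eta)\\
&\ge\Lambda'(x+6\eta)+\nu-b(x+4\eta)\ge\mu(x+6\eta)+\nu.
\end{align*}
On the other hand, $A_I\le\Lambda'(x)+\nu-b(x)=\mu(x)+\nu$, and $\mu_j\le\mu(x+6\eta)$ by (\ref{eq:muj}). $\Box$

\medskip
Next we control the expected drop of the debt at the moment of unlocking, namely
\[\Gamma(u,i)=D_L(u,i,0)-\Ex[(1-\chi)D_I+\chi D_G],\]
where $j\sim\mathrm{Bin}(u,\gamma)$ and $\chi=\chi((i+j)/m-1)$. Since $\eta^2N=\ell^{10}$, Hoeffding's inequality shows that
\begin{equation}\label{eq:hoef}
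\Pr[\,|j/m-w|>\eta/2\,]\text{ is negligible.}
\end{equation}

\begin{lemma}\label{lem:gamma}
$-\eta\le\Gamma\le O(\eta N)$, and a step changes $\Gamma$ by $O(\eta)$.
\end{lemma}
\emph{Proof:} Suppose that $|j/m-w|\le\eta/2$ and $\chi>0$. Then $s\le2\eta$ by (\ref{eq:j}), so $\rho(s)=0$ and $D_I=u\mu(w)$. Moreover, $D_G\le u\mu(w+3\eta)\le D_L$ by (\ref{eq:muj}). We always have $D_I\le D_L$, and all debts are $O(N)$. Hence (\ref{eq:hoef}) gives $\Gamma\ge-\eta$. It also gives, up to a negligible error,
\[\Gamma=N[\Lambda(x+8\eta)-\Lambda(x)]-\Ex[\chi U(u,j)],\qquad U(u,j):=u(\mu_j-\mu(u/N)).\]
The first term is $O(\eta N)$ and changes by $O(\eta)$ in a step. For the second, $|U|=O(1+|j-\gamma u|)$, so $\Ex|U|=O(\sqrt N)$. Changing $i$ or $j$ by one changes $\chi$ by $O(1/(\eta N))$, which contributes $O(1/(\eta\sqrt N))=O(\eta)$.

It remains to account for the change of $U$ between $u$ and $u+1$. Couple the two binomial variables as $j$ and $j+\xi$. Then
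\[\Ex_\xi U(u+1,j+\xi)-U(u,j)=\mu_j-\mu(w)+(u+1)\Big[\frac1N\mu'\Big(\frac{j+1}m\Big)-\mu\Big(w+\frac1N\Big)+\mu(w)\Big].\]
Since $\mu$ and $\mu'$ are Lipschitz, this is $O(|j/m-w|+1/N)$, whose mean is $O(N^{-1/2})$. $\Box$

\medskip
The sum in (\ref{eq:g}) is the conditional expectation of the total payment of all tickets of unselected items. By the tower property, selecting $e\in X$ lowers it by $P_e+h_e$ in expectation, and selecting $e\in Y$ leaves its expectation unchanged. Put $P_e=h_e=0$ for $e\in Y$. Then
\begin{equation}\label{eq:marg}
\tilde g(e\mid\psi)=A_e-P_e+Q(S\cup\{e\})-Q(S),\qquad A_e:=\Ex[D(S)-D(S\cup\{e\})\mid\psi]-h_e.
\end{equation}
Let $\lambda(z)=\frac{F(z+1)-F(z)}{1-F(z)}$. Since $1-F\ge\gamma$, we have $\lambda(z)=O(1/N)$ and $\lambda(z+1)-\lambda(z)=O(1/N^2)$.

\begin{lemma}\label{lem:marg}
Let $e\notin S$, and let $d'$ be the value of $d$ at $S\cup\{e\}$.

(a) If $S$ is locked, then
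\[A_e=\begin{cases}A_L(u,i,d)+\mathbf 1[e\in Z,\,d=0]\,\lambda(z)\,\Ex\Gamma(u-1,i+\xi)&\text{if }e\in X,\\
N\kappa J(x+4\eta)(d-d')+\mathbf 1[d>0=d']\,F(z)\,\Gamma(u,i)&\text{if }e\in Y.\end{cases}\]

(b) If $S$ is unlocked and $e\in Y$, then $A_e=0$.

(c) If $S$ is idle and $e\in X$, then $A_e-A_I(u,i)$ is negligible.

(d) If $S$ is guided and $e\in X$, then $A_e=\mu_j$ if there is a leader, and $A_e=\mu_{j-1}$ otherwise.
\end{lemma}
\emph{Proof:} Given a locked view, the unseen marks are independent with mean $\gamma$, and the coin has its original law given the marks. The threshold is conditioned on $\tau>z$ if $d=0$, and is unconditioned otherwise. This proves (a). Part (b) holds because $D_I$ and $D_G$ do not depend on $S\cap Y$.

In (c), the unseen marks are conditioned on tails. If $s\le3\eta/2$, then $\rho=0$ after either step, so the new debt does not depend on the mark of $e$ and $A_e=A_I$. If $s>3\eta/2$, then heads has negligible probability given the marks in $S$, by (\ref{eq:j}) and (\ref{eq:hoef}). Conditioning on tails then has a negligible effect.

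In (d), the leader is unmarked and has $h_e=0$, so it has $A_e=\mu_j$. By symmetry, each of the other $u-1$ items is marked with probability $j/(u-1)$. For such an item and $j\ge1$,
\[A_e=u\mu_j-(u-1)\Big(\mu_j-\frac j{u-1}\cdot\frac{b(j/m)}j\Big)-b(j/m)=\mu_j.\]
For $j=0$, both $A_e$ and $\mu_j$ vanish. If there is no leader, then $u=j$ and $A_e=j\mu_j-(j-1)\mu_{j-1}-b(j/m)=\mu_{j-1}$. $\Box$

\begin{lemma}\label{lem:valid}
For large $\ell$, both $\tilde g$ and $g$ are non-negative and adaptive submodular.
\end{lemma}
\emph{Proof:} We begin with non-negativity. Since $Q\ge2\gamma N$, it suffices to show $\sum h_e-D\ge-\gamma N-O(\eta N)$. In the guided phase $j/m\le1+\eta$, so $\mu_j\le b(j/m)+O(\eta)$, while $\sum h_e\ge(u-1)b(j/m)$. This gives the claim.

In the other two phases, drop the shifts $4\eta$ and $8\eta$ at a cost of $O(\eta N)$, and put $h=b(x)+\kappa d(1-b(x))\le1$. As $wh+\rho(s)\ge xh$, it remains to bound
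\[xh-\Lambda(x)-\kappa dJ(x)=x(b(x)-\mu(x))-\kappa d\int_0^x(b(x)-b(t))\,dt.\]
This is zero for $x\le a$. For $a\le x\le1$, it is at least $b(x)[x(1-\ln(x/a))-\kappa(a+\gamma)]\ge-\gamma$, because $x(1-\ln(x/a))\ge1-\beta=\kappa a$ on this interval.

For adaptive submodularity, it suffices to compare (\ref{eq:marg}) before and after one more item $e'\ne e$ is observed, in any state. The term $-P_e$ does not increase. We claim the bounds in the middle column below. The last column is a direct computation.
\[
\begin{array}{l|c|c}
&\text{increase of }A_e\text{ is at most}&\text{decrease of the marginal of }Q\\\hline
e,e'\in X&O(\eta/N)&2\gamma/N\\
\text{one in }X\text{, one in }Y&O(\eta)&2\gamma/\ell^2\\
e,e'\in Y&O(\eta N)&2\gamma N/\ell^4
\end{array}
\]
Since $\eta=\ell^{-5}$, the last column dominates. We verify the claim from Lemma \ref{lem:marg} in four cases.

\emph{Case 1: $e\in X$, and the set stays locked.} If $e'\in X$, then $A_L$ increases by at most $O(\eta/N)$. By Lemma \ref{lem:gamma}, the term $\lambda\Ex\Gamma$ changes by $O(N^{-2})O(\eta N)+O(N^{-1})O(\eta)=O(\eta/N)$. If $e'\in Y$, then $A_e=\mu(x)+O(\eta)$ both before and after.

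\emph{Case 2: $e\in X$, and $e'$ unlocks the set.} Beforehand $A_e\ge A_L-O(\eta/N)$, since $\Gamma\ge-\eta$. Afterwards, by Lemma \ref{lem:drift}(b) and (\ref{eq:j}), $A_e$ is at most the value of $A_L$ at the new counts and $d=0$, up to a negligible error. By Lemma \ref{lem:drift}(a), this value exceeds the old $A_L$ by at most $O(\eta/N)$ if $e'\in X$, and by at most $O(\eta)$ if $e'\in Y$.

\emph{Case 3: $e\in X$, and the set is already unlocked.} In the idle phase, apply Lemma \ref{lem:drift}(a). In the guided phase, $j$ does not increase and an exhausted list stays exhausted, so $A_e$ does not increase.

\emph{Case 4: $e\in Y$.} The formula of Lemma \ref{lem:marg}(a) holds in every phase, since it vanishes when $d=0$. Its first term does not increase, because $v$ is monotone submodular and $x$ does not increase. Its second term is always $O(\eta N)$. If $e'\in X$, the indicator is unchanged and $F\Gamma$ changes by $O(\eta)$.

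Thus $\tilde g$ is adaptive submodular. Passing to $g$ only raises the marginals at $\psi=\emptyset$, by $\tilde g(\emptyset)\ge0$. $\Box$

\subsection{Performance Analysis}
We now compare the optimal policy with policies that make few queries. Since $\mu(1)=\beta-O_\beta(\gamma)$ and $\kappa J(1)\ge1-\beta$, we have $\tilde g(\emptyset)=O_\beta(\gamma)N$. The marginals of $Q$ are non-positive, and they are at least $-4\gamma$ for items of $X$.

\begin{lemma}\label{lem:opt}
For every secret, $|g_{avg}(\pi^o)/N-1|=O_\beta(\gamma)$ and $|c_{avg}(\pi^o)/N-r|=O_\beta(\gamma)$.
\end{lemma}
\emph{Proof:} Consider the policy that selects $K\cup Z$, and then selects the leader for as long as there is one and it has $P_e=0$. Its cost is $rN$. With probability $1-\gamma-o(1)$, the set $K\cup Z$ is guided, it contains at most $1.5\gamma m$ marks, and no ticket pays.

On this event $1-2\gamma\le j/m\le1+\eta$, so $b(j/m)=1$ and $|\mu_j-\beta|=O_\beta(\gamma)$. The revenue of $K\cup Z$ is then at least $u-1-u\mu_j\ge(1-\beta-O_\beta(\gamma))N$. The policy goes on to select at least $(1-3\gamma)N$ leaders, each with marginal at least $\mu_j-4\gamma$. Outside this event, the revenue of $K\cup Z$ is non-negative and every later marginal is at least $-4\gamma$. By (\ref{eq:sum}), applied from $K\cup Z$ onwards, the profit is at least $(1-r-O_\beta(\gamma))N$.

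Conversely, consider any run of any policy, and suppose it selects $y\ell$ items of $Y$. The $\tilde g$-marginal of an item of $X$ is at most its initial value, which is at most $\beta+O(\eta)$. That of an item of $Y$ is at most $N\kappa(a+\gamma)(d-d')+O(\eta N)$. Since $v\le\min\{1,y/(1-\gamma)\}$, the marginals of $g$ along the run sum to at most
\begin{equation}\label{eq:path}
N\,[\beta+(1-\beta)\min\{1,y\}+O_\beta(\gamma)].
\end{equation}
Therefore the profit is at most
\[N\big[1-r-r\,\Ex[(1/a-1)(1-y)^++(y-1)^+]+O_\beta(\gamma)\big].\]
For $\pi^o$, the two bounds on the profit force $r\Ex|y-1|=O_\beta(\gamma)$. This gives the estimate of its cost $rN\Ex y$, and then that of its revenue. $\Box$

\medskip
Define the \emph{reference answers} to queries by evaluating (\ref{eq:g}) and (\ref{eq:marg}) as if every set were locked, with $\rho=0$, $P_e=0$ and $v=v_0$, and with the same normalization at $\emptyset$ as for $g$. These answers do not depend on the secret.

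\begin{lemma}\label{lem:flat}
For each $\psi$ and $e$, the values $g(\psi)$ and $g(e\mid\psi)$ equal the reference answers for all but a $2^{-\ell/2}$ fraction of the secrets.
\end{lemma}
\emph{Proof:} By Lemma \ref{lem:prior}(b), we may fix $S=\dom(\psi)$ and draw the key and the world at random. Consider the following events.
\begin{enumerate}
\item No ticket pays.
\item $s\le\eta$, and if $w\ge0.3$ then $z\le0.74m$.
\item $v(T)=v_0(T)$ for $T=S\cap Y$ and for $T=(S\cup\{e\})\cap Y$.
\end{enumerate}
The first fails with probability at most $NL2^{-\ell}$. The second fails with probability at most $2^{-\ell}$, by Hoeffding's inequality with and without replacement. For the third, note that $\zeta(T)\le(1-1/\ell)^{|T|}$. If $|T|\ge\ell\ln(1/\gamma)$, it follows that $v(T)=v_0(T)=1$. Otherwise $\Pr[|T\cap K|>\gamma\ell]\le2^\ell(|T|/\ell^2)^{\gamma\ell}\le2^{-\ell}$ for large $\ell$.

Suppose that all three events hold. Then $\rho=0$ at $S$, and also at $S\cup\{e\}$ whatever the state of $e$. If $w\ge0.3$, then $F(z+1)=0$, so both sets are certainly locked. If $w<0.3$, then $x+8\eta<a$, since $a\ge1/\eu$. If either set is then unlocked, it has $d=0$, and its debt and hidden masses vanish, by (\ref{eq:j}) in the guided case. The locked formulas give the same values. In both cases (\ref{eq:g}) and (\ref{eq:marg}) yield the reference answers. $\Box$

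\medskip
We arrive at the main theorem.
\begin{theorem}\label{thm:hard}
Let $\beta\in(0,1]$ and $\epsilon>0$. For infinitely many $n$, with $k=n$, there are a prior $p$, costs $c\ge0$, and a family of non-negative adaptive submodular functions with $g(\emptyset)=0$ such that:
\begin{enumerate}
\item every member satisfies $|g_{avg}(\pi^o)-1|\le\epsilon$ and $|c_{avg}(\pi^o)-(1-\beta)\eu^{-\beta}|\le\epsilon$;
\item every randomized policy that knows $p$, $c$ and the family, and makes at most $2^{n^{1/21}}$ queries, has profit at most $\beta^2\eu^{-\beta}+\epsilon$ on some member.
\end{enumerate}
For $\beta=1$, all costs are zero.
\end{theorem}
\emph{Proof:} We use the instance above with $\gamma$ small and then $\ell$ large, and at the end we divide $g$ and $c$ by $N$. Lemmas \ref{lem:valid} and \ref{lem:opt} give everything except the second assertion.

Choose the secret uniformly. Fix the realization and the random bits of the policy, both of which are independent of the secret. Run the policy with the reference answers, stopping it if it exceeds its query budget. This run does not depend on the secret. Apply Lemma \ref{lem:flat} to each of its queries and to each pair $(\psi_t,e_t)$ at which it selects an item. Queries $g(S,\phi)$ are covered too, since they equal $g(\psi)$ for the restriction $\psi$ of $\phi$ to $S$.

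As $n^{1/21}=o(\ell)$, the total fraction $(2^{n^{1/21}}+n)2^{-\ell/2}$ of exceptional secrets is negligible. By (\ref{eq:path}), their contribution to (\ref{eq:sum}) is at most a negligible amount. For every other secret, the true run is the reference run, and the selected items have their reference marginals.

Apart from the term $\tilde g(\emptyset)$ at the first selection, the reference marginal of an item of $X$ is at most $(\beta+\ln w)^++O(\eta)$. That of an item of $Y$ is at most $N\kappa(a+\gamma)$ times the increase of $v_0$. If the run selects $y\ell$ items of $Y$, then $v_0\le1-\eu^{-y}+O_\beta(\gamma)$. Since $\int_a^1(\beta+\ln w)\,dw=\beta-1+a$, its marginals minus its costs sum to at most
\begin{align*}
&N[\beta-1+a+(1-\beta)(1-\eu^{-y})-ry+O_\beta(\gamma)]\\
&\qquad=N[a-(1-\beta)(\eu^{-y}+ay)+O_\beta(\gamma)]\le N[\beta^2a+O_\beta(\gamma)].
\end{align*}
The inequality holds because $\eu^{-y}+ay$ is minimized at $y=\beta$. By (\ref{eq:sum}), the profit averaged over the secrets obeys this bound, and hence so does the profit for some secret. $\Box$

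\medskip
As $\beta$ ranges over $(0,1]$, the ratio $r=(1-\beta)\eu^{-\beta}$ ranges over $[0,1)$. Moreover $\max_{0\le t\le1}t(\eu^{-t}-r)=\beta^2\eu^{-\beta}$, with the maximum attained at $t=\beta$. Thus Theorems \ref{thm:best} and \ref{thm:hard} match at every such ratio.

\begin{corollary}
Let $\alpha,\beta>0$ and $\hat\beta=\min\{\beta,1\}$. The profit $\alpha g_{avg}(\pi^o)-\beta c_{avg}(\pi^o)$ can be guaranteed with polynomially many queries if and only if $\alpha\le\hat\beta\eu^{-\hat\beta}$. With zero costs, the optimal approximation ratio is $1/\eu$, with or without a cardinality constraint.
\end{corollary}
\emph{Proof:} Theorem \ref{thm:beta} with $t=k$ gives sufficiency. For $\beta\le1$, letting $\epsilon\to0$ in Theorem \ref{thm:hard} gives $\alpha-\beta(1-\beta)\eu^{-\beta}\le\beta^2\eu^{-\beta}$, that is, $\alpha\le\beta\eu^{-\beta}$. The zero-cost instances give $\alpha\le1/\eu$ for every $\beta$. $\Box$

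\section{Conclusion}
We have determined the optimal trade-off between revenue and cost for non-monotone adaptive regularized submodular maximization in the value oracle model. Our hard instances use correlated states, a very large state set, and rare large revenues, all of which the model of \cite{TY} permits. The lower bound therefore leaves open whether $1/\eu$ can be beaten for independent states, for small state sets, or for revenues that are also pointwise submodular.

\begin{thebibliography}{99}\small
\bibitem{AD} V. Aggarwal and D. Du, \emph{A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization}, arXiv:2610.21072.
\bibitem{BF} K. Bodek and M. Feldman, \emph{Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case}, arXiv:2204.03412.
\bibitem{BFNS14} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, \emph{Submodular maximization with cardinality constraints}, SODA, 2014.
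\bibitem{BFNS15} N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, \emph{A tight linear time (1/2)-approximation for unconstrained submodular maximization}, SIAM J. Comput., 2015.
\bibitem{BFS} N. Buchbinder, M. Feldman, and R. Schwartz, \emph{Comparing apples and oranges: Query trade-off in submodular maximization}, Math. Oper. Res., 2017.
\bibitem{CGLSZ} S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang, \emph{The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints}, arXiv:2612.50790.
\bibitem{FMV} U. Feige, V. Mirrokni, and J. Vondr\'ak, \emph{Maximizing non-monotone submodular functions}, SIAM J. Comput., 2011.
\bibitem{Feldman} M. Feldman, \emph{Guess free maximization of submodular and linear sums}, Algorithmica, 2021.
\bibitem{FK} M. Feldman and A. Kuhnle, \emph{Stronger hardness for submodular maximization subject to a matroid constraint}, arXiv:2610.07387.
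\bibitem{GK} D. Golovin and A. Krause, \emph{Adaptive submodularity: Theory and applications in active learning and stochastic optimization}, J. Artif. Intell. Res., 2011.
\bibitem{GKK} A. Gotovos, A. Karbasi, and A. Krause, \emph{Non-monotone adaptive submodular maximization}, IJCAI, 2015.
\bibitem{HFWK} C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, \emph{Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications}, ICML, 2019.
\bibitem{ISN} M. Ito, A. Saito, and T. Nishizeki, \emph{Secret sharing scheme realizing general access structure}, IEEE Globecom, 1987.
\bibitem{LYG} C. Lu, W. Yang, and S. Gao, \emph{Regularized non-monotone submodular maximization}, preprint, 2021.
\bibitem{NW} G. L. Nemhauser and L. A. Wolsey, \emph{Best algorithms for approximating the maximum of a submodular set function}, Math. Oper. Res., 1978.
\bibitem{Qi} B. Qi, \emph{On maximizing sums of non-monotone submodular and linear functions}, ISAAC, 2022.
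\bibitem{SVW} M. Sviridenko, J. Vondr\'ak, and J. Ward, \emph{Optimal approximation for submodular and supermodular optimization with bounded curvature}, Math. Oper. Res., 2017.
\bibitem{Tang} S. Tang, \emph{Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time}, arXiv:2008.05004.
\bibitem{TY} S. Tang and J. Yuan, \emph{Adaptive regularized submodular maximization}, arXiv:2103.00384.
\bibitem{Vondrak} J. Vondr\'ak, \emph{Symmetry and approximability of submodular maximization problems}, SIAM J. Comput., 2013.
\end{thebibliography}
\end{document}
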